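\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\begin{document}

\title{\bf Non-asymptotic Tracy--Widom bounds for the geometric and Poisson last passage times motivated by Chv\'atal's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be the last passage time of an $m\times n$ array of i.i.d.\ geometric variables, which for $n=1$ is a shifted Pascal variable. Let $L$ be the length of the longest increasing chain of Poisson points in a square, and let $F$ be the GUE Tracy--Widom distribution function. For all sizes, all parameters and all integers $\ell\ge0$, we prove that $\PP(G\le\ell)>F(s)$ with an explicit $s$. In the Poisson case we prove the two-sided bound $F(s(\ell))<\PP(L\le\ell)<F(s(\ell+1))$. Thus, at every intensity, $L$ can be coupled to within distance one with an explicit function of a Tracy--Widom variable. We deduce two results of Chv\'atal type, in which the expectation of $G$ is replaced by its law-of-large-numbers value $g$. Over all sizes and parameters, the infimum of $\PP(G\le\lceil g\rceil)$ is $F(0)=0.969\ldots$, and the infimum of $\PP(G\le g)$ is $e^{-1/4}$.
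\end{abstract}

\section{Introduction}

Let $B(n,p)$ be a binomial random variable. Chv\'atal's conjecture says that, among the integer values of the mean $np$, the one nearest to $2n/3$ minimizes $\PP(B(n,p)\le np)$. It was proved by Janson \cite{Ja} for large $n$, and by Barabesi et al.\ \cite{BPR} and Sun \cite{Su} for all $n\ge2$. Li, Xu and Hu \cite{LXH} found the infimum of the probability of not exceeding the mean for the Poisson and geometric laws, and for the Pascal laws of orders $2$ and $3$. Guo et al.\ \cite{GTH} settled all orders. For sharp bounds of a related kind on general independent sums, see Fu et al.\ \cite{Fu}.

These are questions about how a distribution lies, at finite size, relative to its normal limit. For the binomial law, Zubkov and Serov \cite{ZS} answered them at every threshold. The normal distribution function, evaluated at the signed square root of twice the large deviation exponent, separates consecutive values of the binomial distribution function. See Harremo\"es \cite{Ha} for the Poisson and Pascal laws.

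In this paper we pass from one dimension to two. A Pascal variable is a sum of geometric variables along a row, and its planar version is the geometric last passage time $G$. A Poisson variable counts the points of a Poisson process on a segment, and its planar version is the length $L$ of the longest increasing chain. The limit law is now the Tracy--Widom law $F$ \cite{TW}, by theorems of Baik, Deift and Johansson \cite{BDJ} for $L$ and of Johansson \cite{Jo} for $G$. For large deviations we refer to \cite{DZ,Se,Jo,BCMS}, for moderate deviations to \cite{BDMMZ,BBBK}, and for finite-size corrections in these and related models to \cite{JM,FM,Bo}. To our knowledge, the comparisons with $F$ available so far are asymptotic or involve unspecified constants.

We prove the following results, for all sizes and parameters and all integers $\ell\ge0$.
\begin{itemize}
\item $\PP(G\le\ell)>F(s)$, where $s$ is explicit and vanishes when $\ell$ equals the law-of-large-numbers value $g$ of $G$ (Theorem \ref{geo}).
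\item $F(s(\ell))<\PP(L\le\ell)<F(s(\ell+1))$, where $s(\cdot)$ is a signed power of the large deviation exponent (Theorem \ref{poi}). This is the Tracy--Widom counterpart of the Zubkov--Serov inequality. It is a non-asymptotic form of the Poissonized Baik--Deift--Johansson theorem, valid in the centre and in both tails.
\end{itemize}
They lead to $\inf\PP(G\le\lceil g\rceil)=F(0)$ and $\inf\PP(G\le g)=e^{-1/4}$, with the infima taken over all sizes and parameters (Theorem \ref{min}). These constants take the places of $1/2$ and $1/e$ in the one-dimensional problem. Here $g$ is the first-order asymptotic value of the expectation, and not the expectation itself.

The proof starts from a known Painlev\'e VI equation for the hazard rate of $G$ with respect to its parameter \cite{HS,FW}. We show that this equation obeys a maximum principle, and we build barriers for it from the hazard rate of $F$. One of the changes of variable is the Liouville--Langer transformation of turning point theory \cite{Ol}. Section 2 collects properties of $F$, Sections 3 and 4 treat $G$ and $L$, and Section 5 solves the minimum value problems.

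\section{The Tracy--Widom distribution}

Let $y$ be the solution of $y''=y(2y^2-x)$ with $y(x)\sim{\rm Ai}(-x)$ as $x\to-\infty$. By Hastings and McLeod \cite{HM}, it is defined on $\mathbb R$, it satisfies $y>0$ and $y'>0$, and $y(x)\sim\sqrt{x/2}$ as $x\to\infty$. Put
$$Q=y^2,\qquad R(x)=\int_{-\infty}^xQ,\qquad U(x)=\int_{-\infty}^xR .$$
Then $F(s)=e^{-U(-s)}$ \cite{TW}. We also write
$$v=y'/y,\qquad \sigma=R/Q,\qquad w=y'^2,\qquad \rho=R-x^2/4 .$$
Differentiation shows that $R=w+xQ-Q^2$. Hence
\begin{gather}
Q'^2/4=Qw=QR-xQ^2+Q^3,\qquad w=\rho+\rho'^2,\label{tw}\\
x=Q+\sigma-v^2,\qquad Q'=2vQ,\qquad v'=Q-\sigma,\qquad \sigma'=1-2v\sigma.\nonumber
\end{gather}
For $x\ge0$ we have
\begin{equation}\label{Urho}
U(x)=U(0)+\frac{x^3}{12}+\int_0^x\rho .
\end{equation}

\begin{pro}\label{hm}
{\rm(i)} On $\mathbb R$ we have $v'<0$, $\frac14<v\sigma<\frac12$, $Q'<\frac23$ and $x<2\sigma<1/v$.

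{\rm(ii)} For $x\ge0$ we have $0<\rho\le w<v/3$. If $\rho'\ge0$ then $Q'<\frac12$, and if $\rho'<0$ then $\rho>3\rho'^2$.

{\rm(iii)} $0.72<v(0)<0.9$, $\ 0.126<Q(0)<0.15$, $\ R(0)<0.08$ and $U(0)<0.037$.
\end{pro}

\pf (i) We use the following observation three times. Suppose that $f<c$ at points arbitrarily far to the left, and that $f''>0$ wherever $f\ge c$ and $f'=0$. If $f$ ever reaches $c$, then it increases strictly from that point on.

Let $\delta=\sigma-Q=-v'$, so that $\delta'=1-2v(\sigma+Q)$. Where $\delta'=0$ and $\delta\le0$, we have $\delta''=2\delta(\sigma+Q)-8v^2Q<0$. Since $v\to\infty$ at $-\infty$ and $y\sim\sqrt{x/2}$ at $+\infty$, the observation with $f=v'$ gives $v'<0$. So $Q$ is strictly log-concave, and $R<Q/(2v)$. It follows that $Q<\sigma<1/(2v)$ and $x<2\sigma$.

Next, $\sigma'''=2\delta'\sigma+4\delta\sigma'-2v\sigma''$ and $\delta'>2\sigma'-1$. Since $\sigma>0$, and $\sigma\sim x/2$ at $+\infty$, the observation gives $\sigma'<1/2$, that is, $v\sigma>1/4$.

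Finally, $Q''=2Q(2v^2-\delta)$. Where this vanishes,
$$Q'''=2Q(2Q'-1-2v\delta)>2Q(3Q'-2).$$
Since $Q>0$, and $Q\sim x/2$ at $+\infty$, we get $Q'<2/3$.

(ii) By (\ref{tw}), $\rho'^2>-\rho$. If $\rho$ had a first zero $x_0>0$, it would decrease from there on, with $\rho\le-(x-x_0)^2/4$. This contradicts $R\sim x^2/4$. Thus $0<\rho\le w=vQ'/2<v/3$, and $\rho'\to0$ at $+\infty$.

As $\rho'''=2Q(v^2+2\rho')$, the function $\rho'$ would increase forever after a point where $\rho'\ge0$ and $\rho''\ge0$. So $\rho'\ge0$ implies $\rho''<0$, that is, $Q'<1/2$. If $\rho'<0$, then $\rho''<1/6$ gives $0<\rho(x-6\rho'(x))<\rho(x)-3\rho'(x)^2$.

(iii) Let $A(x)={\rm Ai}(-x)$, so that $A(0)=0.35502\ldots$ and $A'(0)=0.25881\ldots$. On $(-\infty,0]$ the function $A$ is log-concave, so $A'/A>0.72$. From $(y'A-yA')'=2y^3A$ we get, on this half-line,
$$0<v-A'/A<Q/1.44 .$$
So $y/A$ increases from $1$, and $\log(y/A)(0)<R(0)/1.44<Q(0)/2$. Hence $0.126<Q(0)<0.1261e^{Q(0)}$. Since $Q(0)<1/1.44$, this forces $Q(0)<0.15$. Then $v(0)^2<0.15+1/(2v(0))$ gives $v(0)<0.9$. Lastly, $Q<1.191A^2$ on $(-\infty,0]$, so $R(0)<1.191A'(0)^2<0.08$ and $U(0)<1.191A(0)A'(0)/3<0.037$. \qed

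\section{The geometric last passage time}

Let $m\ge n\ge1$. Attach to the cells of an $m\times n$ array independent weights, equal to $k$ with probability $(1-q)q^k$ for $k\ge0$, where $0<q<1$. Let $G$ be the largest total weight of an up-right path from $(1,1)$ to $(m,n)$. We use the mean weight $z=q/(1-q)$ as the parameter, and put
$$M(z)=z(1+z),\qquad g(z)=(m+n)z+2\sqrt{mnM(z)} .$$
By \cite{Jo}, the expected last passage time of a $km\times kn$ array is asymptotic to $kg(z)$ as $k\to\infty$.

Fix an integer $\ell\ge0$. Define $z_0$ by $g(z_0)=\ell$, and put
\begin{gather*}
a=\sqrt{(m+\ell)(n+\ell)},\qquad b=\sqrt{mn},\qquad d=m-n,\qquad N=m+n+\ell,\\
\Delta(z)=(\ell-(m+n)z)^2-4mnM(z)=4ab(z_0-z)+d^2(z_0-z)^2,\\
H_0(z)=ab\Big(\sqrt{z(1+z_0)}-\sqrt{z_0(1+z)}\Big)^2 .
\end{gather*}
Define
\begin{equation}\label{sgeo}
s=\Big(\frac34\int_z^{z_0}\frac{\sqrt{\Delta}}{M}\Big)^{2/3}\ \text{ if }z\le z_0,\qquad
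s=-\Big(12\int_{z_0}^z\frac{H_0}{M}\Big)^{1/3}\ \text{ if }z\ge z_0 .
\end{equation}
This section is devoted to the following result.

\begin{thm}\label{geo}
For all $m\ge n\ge1$, all $z>0$ and all integers $\ell\ge0$,
$$\PP(G\le\ell)>F(s).$$
\end{thm}

Write $u(z)=-\log\PP(G\le\ell)$. We have to show that $u<U(-s)$. For $\ell=0$ we have $u=mn\log(1+z)=|s|^3/12$, and (\ref{Urho}) applies. In the rest of the section, $\ell\ge1$ and
$$H=Mu'.$$

\subsection{The differential equation}

We quote two known facts. Let $x_1,\ldots,x_n\in(0,1)$ have joint density proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_ix_i^\ell(1-x_i)^d,$$
and let $E(q)=\PP(\min_ix_i\ge q)$. The first fact is the duality
\begin{equation}\label{dual}
\PP(G\le\ell)=E(q);
\end{equation}
see \cite{FW,BCMS}. For $n=1$ it is the relation between the Pascal and binomial laws used in \cite{LXH}.

The second fact is the Painlev\'e VI equation for $E$ \cite{HS,FW}. Let $c_1=c_2=N/2$, $c_3=(d+\ell)/2$, $c_4=(d-\ell)/2$ and $h=q(q-1)E'/E$. Then $S=h-c_1c_2q+(c_1c_2+c_3c_4)/2$ satisfies
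$$S'\big(q(1-q)S''\big)^2+\big(S'[2S-(2q-1)S']+c_1c_2c_3c_4\big)^2=\prod_{j=1}^4(S'+c_j^2).$$

With $k=h-qh'$, this equation reduces, after division by $S'\not\equiv0$, to
$$\big(q(1-q)h''\big)^2=(N^2-4h')k(k+h')+\ell^2h'(k+h')-d^2kh' .$$
Now $H=(1+z)h$, so $H'=k+h'$, $H-zH'=k$ and $MH''=q(1-q)h''$. Here $H$ is differentiated in $z$ and $h$ in $q$. We obtain
\begin{equation}\label{ode}
M^2H''^2=\Psi[H],
\end{equation}
where
$$\Psi[f]=\Delta f'^2-\Delta'ff'+\tfrac12\Delta''f^2+4f'\big(Mf'^2-M'ff'+\tfrac12M''f^2\big).$$
When $f'\ne0$, this can be written as
\begin{equation}\label{root}
\Psi[f]=f'^2\{\Delta(r)+4f'M(r)\},\qquad r=z-f/f' .
\end{equation}

By the definition of $G$, we have $\PP(G\le\ell)=(1-q)^{mn}V(q)$, where $V$ is a nonconstant polynomial with nonnegative coefficients and $V(0)=1$. So $H=mnz-qV'/V$, and $qV'/V$ has positive derivative on $(0,1]$. Hence $H$ is analytic on $[0,\infty)$, $H'<mn$, $H\sim mnz$ at infinity, and $H''>0$ for large $z$. As $z\to0$, both $u$ and $H$ are of exact order $z^{\ell+1}$.

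\begin{lem}\label{convex}
On $(0,\infty)$ we have $H'>0$, $H''\ge0$ and $z-H/H'>0$.
\end{lem}

\pf In the variables $t_i=\log(x_i/(1-x_i))$, the density of the ordered points is log-concave, because
$$x_i-x_j=2\sinh\tfrac{t_i-t_j}2\,\sqrt{x_i(1-x_i)x_j(1-x_j)} .$$
By (\ref{dual}) and Pr\'ekopa's theorem on marginals of log-concave functions \cite{Pr}, $u$ is convex in $\log z$. So $H/(1+z)$ is nondecreasing. This gives $H'>0$ and $r:=z-H/H'\ge-1$.

Suppose that $H''<0$ somewhere, and let $(z_1,z_2)$ be the first maximal interval where this holds. Then $0<z_1<z_2<\infty$. Since $r'=HH''/H'^2$, the function $r$ increases strictly from $0$ on $(0,z_1]$ and decreases strictly on $[z_1,z_2]$. By (\ref{ode}), the quantity
$$T=\Delta(r)+4H'M(r)=(\ell-(m+n)r)^2-4(mn-H')M(r)$$
is nonnegative and vanishes at $z_2$. It is positive when $-1\le r\le0$. So $r(z_2)>0$, and $r(z_2)=r(z_*)$ for some $z_*<z_1$.

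On each of the two branches we have $d(1/H')=-dr/H$, and $H$ is larger on the second branch. Hence $H'(z_2)>H'(z_*)$, and so $T(z_2)>T(z_*)\ge0$. This contradiction shows that $H''\ge0$. Then $r$ increases strictly from $0$. \qed

Call a positive $C^2$ function $f$ a {\it supersolution} if $M^2f''^2\le\Psi[f]$ at all points where $f'>0$ and $f''\ge0$.

\begin{lem}\label{max}
Let $f$ be a supersolution on an open subinterval of $(0,\infty)$. If $\limsup H/f\le1$ at both ends, then $H\le f$ on this interval.
\end{lem}

\pf Otherwise $H/f$ attains a maximum $\kappa>1$. At that point $H=\kappa f$, $H'=\kappa f'$ and $0\le H''\le\kappa f''$. Both functions have the same $r>0$ in (\ref{root}). Therefore
$$M^2H''^2\le\kappa^2M^2f''^2\le\kappa^2\Psi[f]<\Psi[H],$$
which contradicts (\ref{ode}). \qed

\subsection{A change of variable}

Let $X(z)$ be smooth with $X'>0$, and put $Z=MX'$. A dot denotes $d/dX=(M/Z)\,d/dz$. The functions of Section 2, and their derivatives, are evaluated at $X$. Define
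\begin{gather*}
\alpha=\frac{\dot Z}Z,\quad \Sigma=\frac{M'}Z,\quad \mu=\frac{MM''}{2Z^2},\quad \beta=\Sigma-3\alpha,\quad \gamma=\Sigma\alpha-2\alpha^2-\dot\alpha,\\
K=\frac{\Delta}{4Z^2},\qquad \Lambda=-\frac{M\Delta'}{4Z^3},\qquad \eta=\frac{M^2\Delta''}{8Z^4}.
\end{gather*}
Then $0\le4\mu<\Sigma^2$, and
\begin{equation}\label{dots}
\dot K=-\Lambda-2\alpha K,\quad \dot\Lambda=\beta\Lambda-2\eta,\quad \dot\eta=(2\Sigma-4\alpha)\eta,\quad \dot\Sigma=2\mu-\alpha\Sigma .
\end{equation}
A function $f=Z\phi(X)$ satisfies
\begin{equation}\label{chain}
Mf'=Z^2(\phi'+\alpha\phi),\qquad M^2f''=Z^3(\phi''-\beta\phi'-\gamma\phi).
\end{equation}

Take $f=ZR(X)=M\frac d{dz}U(X)$, and put $P=Q+\alpha R$ and $B=\beta+\gamma\sigma$. Then $Mf'=Z^2P$ and $M^2f''=Z^3Q(2v-B)$. By (\ref{tw}),
\begin{equation}\label{defect}
D:=\frac{M^2}{4Z^6}\big(\Psi[f]-M^2f''^2\big)=D_1-D_2+Q^2B\Big(v-\frac B4\Big),
\end{equation}
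where
\begin{align*}
D_1&=KP^2+\Lambda RP+\eta R^2-RQ+XQ^2,\\
D_2&=\beta Q^2R+(3\alpha^2+2\alpha\beta)QR^2+\alpha^2(\beta+2\alpha)R^3-\mu R^2P .
\end{align*}
Suppose that $X\le0$, $\beta,\gamma\ge0$ and $f''\ge0$. Then $0\le B\le2v$, so $\beta\sigma<1$. Moreover $v>0.72$ and $R<0.08$, so $v/2>\frac{13}4R$. At such a point,
\begin{equation}\label{crit}
D_1\ge0\ \text{ and }\ D_2\le\tfrac{13}4Q^2RB\quad\Longrightarrow\quad D\ge0 .
\end{equation}

\subsection{Case $z\ge z_0$}

In this subsection we replace $\Delta$ by the smaller polynomial $4ab(z_0-z)$. By (\ref{root}) this can only decrease $\Psi$, so a supersolution for the new $\Psi$ is a supersolution for the old one. Put
$$M_0=M(z_0),\qquad Z_0=(abM_0)^{1/3},\qquad \zeta=(M/M_0)^{1/4},$$
and define $X$ by $Z=Z_0\zeta$ and $X(z_0)=0$. Then
$$\alpha=\beta=\frac\Sigma4\ge\frac1{4Z},\qquad \gamma=2\alpha^2-\dot\alpha=3\alpha^2-\frac\mu2=\alpha^2+\frac1{8Z^2}.$$
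The number $q_0=z_0/(1+z_0)$ satisfies $\sqrt{q_0}=(a-b)/N=\ell/(a+b)$. As $1\le a/b\le1+\ell$, we have
$$Z_0^3\ge abq_0\ge\frac{\ell^2(1+\ell)}{(2+\ell)^2}\ge\frac29,$$
and hence $Z_0>1/2$.

We claim that
$$f=ZR(X)\ \text{ on }(0,z_0],\qquad f=H_0+Z\rho(X)\ \text{ on }[z_0,\infty)$$
defines a supersolution. It is $C^2$, because $H_0$ and $ZX^2/4$ agree to second order at $z_0$. Fix a point where $f'>0$ and $f''\ge0$.

\medskip\noindent{\it Step 1: $z\le z_0$.} Let $\Gamma=\Lambda+2\alpha K=-\dot K$. Then $\Gamma=1$ at $z_0$, and $\dot\Gamma=-\alpha\Lambda-2\gamma K<0$. So $\Gamma\ge1$ and $K\ge-X$, which gives $D_1\ge0$. Also,
$$\frac{D_2}{Q^2R}=\alpha+(5\alpha^2-\mu)\sigma+\alpha(3\alpha^2-\mu)\sigma^2\le\beta+3\gamma\sigma\le3B .$$
Thus (\ref{crit}) applies.

\medskip\noindent{\it Step 2: two estimates for $z>z_0$.} Put $\chi=1-1/\zeta\in(0,1)$ and $P_0=MH_0'/Z^2$. We show that
\begin{equation}\label{two}
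\alpha X\le\zeta-1,\qquad P_0\ge(1+\zeta)X/4 .
\end{equation}
Write $1+2z=\cosh\varphi$, $1+2z_0=\cosh\varphi_0$ and $\tau=\varphi-\varphi_0$. Then
$$H_0=ab\sinh^2\frac\tau2,\quad \zeta^2=\frac{\sinh\varphi}{\sinh\varphi_0},\quad P_0=\frac{Z_0\sinh\tau}{\sinh\varphi_0},\quad \frac{dX}{d\tau}=\frac{2Z_0}{\zeta\sinh\varphi_0}.$$
The derivative $\dot\chi=\alpha/\zeta$ is proportional to $\coth\varphi$, which decreases. So $\chi\ge X\alpha/\zeta$, and this is the first estimate. The second follows from
$$\frac d{d\tau}\,\frac{2\sinh\tau}{1+\zeta}=\frac{(2\zeta+\zeta^2)\cosh\tau+1}{\zeta(1+\zeta)^2}\ge\frac1\zeta .$$

\medskip\noindent{\it Step 3: the differential inequality for $z>z_0$.} From $H_0=ab(z+z_0+2zz_0-2\sqrt{MM_0})$ we get $M^2H_0''=Z^3/(2\zeta)$ and, for any function $j$,
$$\Psi[H_0+j]=4(H_0'+j')\big(ab\sqrt{M_0/M}\,j+Mj'^2-M'jj'+j^2\big).$$
With (\ref{chain}), this gives $M^2f''=Z^3(Q'-Y)$ and $M^2\Psi[f]=4Z^6P_1W$, where
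\begin{gather*}
Y=\frac\chi2+\alpha\rho'+\gamma\rho,\qquad P_1=P_0+\rho'+\alpha\rho\ge Q+\frac{(\zeta-1)X}4,\\
W=\frac\rho\zeta+(\rho'-\alpha\rho)^2-\frac{\rho^2}{4Z^2}=w-2\rho Y+3\alpha^2\rho^2 .
\end{gather*}
We know that $Y\le Q'$, and we must show that
\begin{equation}\label{goal}
P_1W\ge Qw\,(1-Y/Q')^2 .
\end{equation}

If $\rho'\ge0$, then clearly $Y\ge0$. Let $\rho'<0$. We have $X/2=Q+|\rho'|$, and $\alpha-\chi/X\le\alpha\chi$ by (\ref{two}). Using $\rho>3\rho'^2$, we get
\begin{equation}\label{Y}
Y\ge\frac{\chi Q}X-\alpha\chi|\rho'|+\alpha^2\rho+\frac\rho{8Z^2}\ge\frac{\chi Q}X-\frac{\chi^2}{12}+\frac\rho{8Z^2}.
\end{equation}
Here $X<2Q+\sqrt w=2Q+v\sqrt Q<5Q$ by Proposition \ref{hm}. So again $Y\ge0$.

If $Q'\le1/2$, then $W\ge w(1-2Y)\ge w(1-Y/Q')$ and $P_1\ge Q$, and (\ref{goal}) follows.

Let $Q'>1/2$. Then $\rho'<0$, so $Q<X/2$. Put $\xi=3\rho/(16Z^2)$. Since $\rho<0.3$ and $Z_0>1/2$, we have $\zeta^2\xi<1/4$. Moreover,
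$$P_1\ge Q\zeta(1-\chi/2),\qquad W\ge\frac w\zeta-\frac{3\rho^2}{16Z^2}\ge\frac w\zeta(1-\zeta\xi).$$
By (\ref{Y}), $vX<1$ and $\frac12<Q'<\frac23$,
$$0\le1-Y/Q'\le1-\chi/2+\chi^2/6-\xi .$$
Put $c=\chi(1-\chi)/2$. For $0\le\chi\le1$ we have $(1-\chi/2+\chi^2/6)^2\le(1-\chi/2)(1-c)$. Therefore
$$(1-Y/Q')^2\le(1-\chi/2)(1-c)(1-\xi)\le(1-\chi/2)(1-\zeta\xi),$$
where the last step uses $(\zeta-1)\xi=2c\zeta^2\xi\le c(1-\xi)$. This proves (\ref{goal}), and hence the claim.

\medskip\noindent{\it Step 4: comparison.} As $z\to0$, $f$ has order $z^{1/4}$, so $H/f\to0$. As $z\to\infty$,
$$\frac{H_0}z\to ab\,\frac{1-\sqrt{q_0}}{1+\sqrt{q_0}}\ge b^2=mn,$$
because $(a-b)(N-a-b)\ge0$. Lemma \ref{max} now gives $H\le f$ on $(0,\infty)$. In particular,
\begin{equation}\label{edge}
H(z_0)\le Z_0R(0).
\end{equation}
For $z\ge z_0$, (\ref{two}) gives $\dot H_0=ZP_0\ge\frac d{dX}(ZX^2/4)$. So $H_0\ge ZX^2/4$, and $X\le|s|$ by (\ref{sgeo}). Integrating $H/M\le f/M$ and using $\rho>0$, we obtain
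\begin{equation}\label{right}
u(z)-u(z_0)\le\frac{|s|^3}{12}+\int_0^X\rho\le U(-s)-U(0)\qquad(z\ge z_0).
\end{equation}
It remains to prove the theorem on $(0,z_0]$.

\subsection{Case $z\le z_0$}\label{left}

We return to the original $\Delta$ and take $X=-s$. This function extends analytically across $z_0$ with positive derivative. By (\ref{sgeo}) we have $K=s$, so (\ref{dots}) gives
\begin{equation}\label{lam}
\Lambda+2\alpha s=1 .
\end{equation}
In particular $Z(z_0)=Z_0$. Put $\Omega=5\alpha+2\eta-\Sigma$. Differentiating (\ref{lam}), we find
\begin{equation}\label{adot}
\dot\alpha=\alpha\beta+\frac\Omega{2s},\qquad \gamma=\alpha^2-\frac\Omega{2s}.
\end{equation}
So $\Omega=0$ at $z_0$, and
$$\dot\Omega=\frac{5\Omega}{2s}+\Omega_1,\qquad \Omega_1=5\alpha\beta+4\eta(\Sigma-2\alpha)-2\mu+\alpha\Sigma .$$
Wherever $\Omega=0$ we have $\alpha\le\Sigma/5$, and
$$\Omega_1=2\Sigma^2-8\alpha\Sigma+5\alpha^2-2\mu\ge\tfrac35\Sigma^2-2\mu>0 .$$
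If $\Omega\ge0$ at some $z<z_0$, then $\Omega$ is positive on $(z,z_0)$ and increasing near $z_0$. This is impossible, as $\Omega(z_0)=0$. Hence $\Omega<0$ on $(0,z_0)$. It follows that
$$\gamma>0,\qquad \alpha<\Sigma/5,\qquad |\alpha|<\beta/2 .$$

By (\ref{lam}), $D_1=(s\alpha^2+\alpha\Lambda+\eta)R^2$. The discriminant of $\Delta$ is $16a^2b^2$, so
$$4s(s\alpha^2+\alpha\Lambda+\eta)=1-(\Lambda^2-4s\eta)=1-(abM/Z^3)^2 .$$
The function $abM/Z^3$ has logarithmic $X$-derivative $\beta>0$ and equals $1$ at $z_0$. Thus $D_1\ge0$. For $f=ZR(X)$, at a point where $f'>0$ and $f''\ge0$, we also have
$$D_2\le Q^2R\beta\big(1+\tfrac74\beta\sigma+\tfrac12\beta^2\sigma^2\big)\le\tfrac{13}4Q^2RB .$$
By (\ref{crit}), $f$ is a supersolution on $(0,z_0)$.

As $z\to0$ we have $\frac43s^{3/2}=\ell\log(1/z)+O(1)$. By the asymptotics of the Airy function, $f$ and $U(-s)$ are then of order $z^\ell/\log(1/z)$. So $H/f\to0$, and $u<U(-s)$ near $0$. Lemma \ref{max} and (\ref{edge}) give $H\le f$, which means that
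\begin{equation}\label{mono}
u-U(-s)\ \text{ is nonincreasing on }(0,z_0].
\end{equation}
Together with (\ref{right}), this proves Theorem \ref{geo}. \qed

\section{The Poisson last passage time}

Consider a Poisson process of intensity $\lambda>0$ in the unit square. Let $L$ be the largest number of its points that form a chain increasing in both coordinates. Put $t=2\sqrt\lambda$, and for real $\ell\ge0$ define
$$s(\ell)=\begin{cases}
\Big(\dfrac32\displaystyle\int_t^\ell\frac{\sqrt{\ell^2-\tau^2}}\tau\,d\tau\Big)^{2/3},&\ell\ge t,\\[3mm]
-\Big(6\displaystyle\int_\ell^t\frac{(\tau-\ell)^2}\tau\,d\tau\Big)^{1/3},&\ell\le t .
\end{cases}$$
The quantities $\frac43s^{3/2}$ and $|s|^3/12$ are the upper and lower large deviation exponents of $L$ \cite{Se,DZ}. The function $s(\cdot)$ is continuous and strictly increasing, and $s(2\sqrt\lambda+x\lambda^{1/6})\to x$ as $\lambda\to\infty$. Here we can bound the distribution function from both sides.

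\begin{thm}\label{poi}
For all $\lambda>0$ and all integers $\ell\ge0$,
$$F(s(\ell))<\PP(L\le\ell)<F(s(\ell+1)).$$
\end{thm}

\begin{cor}
Let $\psi$ be the inverse function of $s(\cdot)$, extended by $0$ to the left of $s(0)$. For every $\lambda>0$, $L$ can be coupled with a random variable $T$ of law $F$ so that $\lfloor\psi(T)\rfloor\le L\le\lceil\psi(T)\rceil$ almost surely.
\end{cor}

Indeed, the two outer terms in Theorem \ref{poi} are $\PP(\lceil\psi(T)\rceil\le\ell)$ and $\PP(\lfloor\psi(T)\rfloor\le\ell)$, so the quantile coupling works.

The upper bound in Theorem \ref{poi} does not carry over to $G$. For $m=n=1$, and $g\to\infty$ through the integers, $\PP(G\le g-1)\to1-e^{-4}>F(0)$.

\subsection{The lower bound}

For $\ell=0$ the lower bound follows from (\ref{Urho}). Let $\ell\ge1$. In Section 3 take $m=n\to\infty$ and $z=\lambda/n^2$. Then
$$\PP(G\le\ell)=(1-q)^{n^2}\sum_{j\ge0}\binom{n^2+j-1}j\pi_{n,j}\,q^j,$$
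where $\pi_{n,j}$ is the proportion of arrays of total weight $j$ for which $G\le\ell$. For fixed $j$, almost all such arrays consist of $j$ ones in distinct rows and columns. So $\pi_{n,j}$ tends to the proportion of permutations of $j$ letters with no increasing subsequence longer than $\ell$. By dominated convergence, $\PP(G\le\ell)\to\PP(L\le\ell)$ locally uniformly in complex $\lambda$, and hence with all derivatives.

Also $n^2z_0\to\ell^2/4$, and the quantity (\ref{sgeo}) tends to $s(\ell)$. Thus (\ref{right}) and (\ref{mono}) hold for $u(\lambda)=-\log\PP(L\le\ell)$, with $\ell^2/4$ in place of $z_0$. Near $\lambda=0$ we have $u<U(-s(\ell))$, by the same orders of magnitude as before. This proves the lower bound.

We record what else the limit gives for $\ell\ge1$. The function $H=\lambda u'$ is convex and has order $\lambda^{\ell+1}$ at $0$, so it has the properties in Lemma \ref{convex}. It satisfies (\ref{ode}) with
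$$M(\lambda)=\lambda,\qquad \Delta(\lambda)=\ell^2-4\lambda .$$
The computations of Sections 3.2 and \ref{left} remain valid for this pair, with $ab=1$ and $\mu=\eta=0$.

A permutation with no increasing subsequence longer than $\ell$ is a union of $\ell$ decreasing ones, so there are at most $\ell^{2j}$ such permutations of $j$ letters. Hence $u\ge\lambda-2\ell\sqrt\lambda$, and $H'$ takes every value $p\in(0,1)$. Since $\Psi[H]\ge0$, the tangent to $H$ of slope $p$ has intercept at least $-\ell^2p/(4(1-p))$. Taking $p=1-\ell/t$ and using convexity, we get
\begin{equation}\label{par}
H\ge(t-\ell)^2/4\qquad(t>\ell).
\end{equation}

\subsection{The upper bound: case $\ell=0$}

We need $U(-s)<\lambda$, where $s=s(1)$.

Let $t\le1$. Then $\frac43s^{3/2}\ge2\log(2/(et))$. Since $v(x)^2>-x$, we have $Q(-s)\le Q(0)\exp(-\frac43s^{3/2})<0.15e^2\lambda$. By log-concavity, $U\le Q/(4v^2)<Q/2$ at $-s$. So $U(-s)<\lambda$.

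Let $t>1$. Then $|s|\le2^{1/3}(t-1)$ and
$$\lambda-|s|^3/12=t-\tfrac34-\tfrac12\log t\ge\tfrac14+\tfrac12(t-1)>0.037+0.3|s| .$$
The claim follows from (\ref{Urho}).

\subsection{The upper bound: case $\ell\ge1$}

Put $\nu=\ell+1\ge2$, $\lambda_0=\nu^2/4$ and $s=s(\nu)$. We need $u>U(-s)$. We shall use functions $f=ZR(X)$, and we compute $D$ in (\ref{defect}) with $\Delta=\nu^2-4\lambda$. Put $\varepsilon=1/(2Z)$. Replacing $\nu^2$ by $\ell^2$ lowers $D$ by $(2\nu-1)\varepsilon^2P^2$. Therefore the conditions
\begin{equation}\label{sub}
B\le2v,\qquad D\le(2\nu-1)\varepsilon^2P^2
\end{equation}
say that $f''\ge0$ and $M^2f''^2\ge\Psi[f]$, for the operator $\Psi$ in the equation of $H$.

\medskip\noindent{\it Step 1: $\lambda<\lambda_0$.} Take $X=-s$. By Section \ref{left} we have $\Lambda=M/Z^3<1$, so (\ref{lam}) gives $\alpha>0$. Write $\alpha=\theta\varepsilon$. As $\Sigma=2\varepsilon$, we have $0<\theta<2/5$, and $\theta=2/5$ at $\lambda_0$. With $\omega=\lambda/(\lambda_0-\lambda)$, the relations $K=s$, (\ref{lam}) and (\ref{adot}) become
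$$(\nu\varepsilon)^2=s(1+\omega),\qquad 2\varepsilon s(\theta+\omega)=1,\qquad 2\lambda\theta'=3\theta^2+\omega(5\theta-2).$$
The last equation gives $7\lambda_0\theta'(\lambda_0)=12/25$. It also gives $\theta''<0$ at every zero of $\theta'$. Hence $\theta'>0$ throughout, and
$$\gamma=\Sigma\alpha-\alpha^2-\varepsilon\dot\theta<2\theta\varepsilon^2 .$$

Since $Z$ increases to $\lambda_0^{1/3}$, we have $\nu\varepsilon\ge(\nu/2)^{1/3}\ge1$. Also $4\varepsilon^2\le s+s\omega<v^2+1/(2\varepsilon)$, which together with $v>0.72$ forces $\varepsilon<v$. It follows that
$$B<2\varepsilon-\theta\varepsilon(3-\varepsilon/v)<2v .$$
Moreover $D_1=\alpha(1-s\alpha)R^2\le\alpha R^2$ and $D_2\ge0$. The function $B(v-B/4)$ increases for $B<2v$, so
$$D/Q^2\le\theta\varepsilon\sigma^2+2\varepsilon v-\varepsilon^2-\theta\varepsilon(3-\varepsilon/v)(v-\varepsilon).$$
As $P\ge Q$, (\ref{sub}) will follow from
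\begin{equation}\label{last}
2(v-\nu\varepsilon)/\theta+\sigma^2\le(3-\varepsilon/v)(v-\varepsilon).
\end{equation}

If $v\le\nu\varepsilon$, the left side of (\ref{last}) is at most $2(v-\nu\varepsilon)+1\le2(v-\varepsilon)$, as required.

If $v>\nu\varepsilon$, then $v>1$ and $\varepsilon<v/2$, and
$$v^2-(\nu\varepsilon)^2=\sigma+Q-s\omega<\frac{2\varepsilon s(\theta+\omega)}v-s\omega<s\theta .$$
Since $s\le(\nu\varepsilon)^2$, this gives $2(v-\nu\varepsilon)/\theta<v$. Also $\sigma^2<1/(4v^2)<v/4$. The right side of (\ref{last}) exceeds $5v/4$, so (\ref{last}) holds again.

\medskip\noindent{\it Step 2: $\lambda_0<\lambda\le\lambda_1$.} Take $X=3(\lambda^{1/3}-\lambda_0^{1/3})$. Then
$$Z=\lambda^{1/3},\quad \alpha=\frac1{3Z}\le\frac13,\quad \beta=0,\quad \gamma=2\alpha^2,\quad \Lambda=1 .$$
Put $x=\alpha X=1-(\nu/t)^{2/3}$, so that $K=-X(1-x+x^2/3)$. Let $\kappa=\sqrt{(2\nu-1)/3}$, and define $\lambda_1$ as the value of $\lambda$ at which $tx=\kappa$. Put $\Theta=\frac94(2\nu-1)\alpha$. On our interval, $X^2\le\Theta$ and $x\le\kappa/\nu\le1/2$. We also have $\Theta\ge1$. This is clear if $X\ge1$, and otherwise it follows from $Z<\nu/2+1/3$.

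Since $\sigma(0)<0.7$ and $\sigma'<1/2$, we have $\alpha\sigma<0.7/3+x/2<1/2$. So $\alpha^2\sigma^2<v\sigma$, that is, $B<2v$. Next, $D_2\ge0$, $Bv<\alpha^2$ and
$$D_1/Q^2\le\alpha\sigma^2+X-X(1-x)(1+2\alpha\sigma)=\alpha(X-\sigma)^2+2\alpha^2\sigma X^2 .$$
On the other hand, $(2\nu-1)\varepsilon^2P^2/Q^2\ge\alpha\Theta(1+2\alpha\sigma)$. So (\ref{sub}) follows once $(X-\sigma)^2+\alpha\le\Theta$. This holds because $\alpha\le4\Theta/27$ and $-0.7<X-\sigma<X/2$.

\medskip\noindent{\it Step 3: comparison.} For $0\le x\le1$ we have
$$\tfrac12x(3-x)\le1-(1-x)^{3/2}=(t-\nu)/t\le\tfrac32x .$$
At $\lambda_1$ we have $\kappa x\le\kappa^2/\nu<2/3$. Hence, at this point,
$$\max(\kappa,\tfrac32\kappa-\tfrac13)\le t-\nu\le\tfrac32\kappa .$$
As $\kappa\le\nu-1$, this gives $t\le\frac92\kappa^2$. Using $\rho<1/(3X)$ and (\ref{par}), we get at $\lambda_1$
$$f=\frac{ZX^2}4+Z\rho<\frac{9\kappa^2}{16}+\frac t{9\kappa}\le\frac{9\kappa^2}{16}+\frac\kappa2<\frac{(t-\nu+1)^2}4\le H .$$

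Join the functions of Steps 1 and 2 into one continuous function $f$ on $(0,\lambda_1]$. As $\lambda\to0$, $f$ has order $\lambda^\nu/\log(1/\lambda)$, so $H/f\to\infty$. At $\lambda_0$ the coefficient $\alpha$ jumps from $\Sigma/5$ to $\Sigma/3$. So $f'$ jumps upwards, and $H/f$ has no local minimum there. At any other interior minimum of $H/f$ with value $c<1$, (\ref{sub}) and (\ref{root}) would give
$$M^2H''^2\ge c^2M^2f''^2\ge c^2\Psi[f]>\Psi[H],$$
which is impossible. Hence $H\ge f$, and $u>U(X)$ on $(0,\lambda_1]$.

On $[\lambda_0,\lambda_1]$ we have $ZX^2/4=\frac9{16}t^2x^2\ge(t-\nu)^2/4$, and so $X\ge|s|$. Thus $u>U(-s)$ for $\lambda\le\lambda_1$.

\medskip\noindent{\it Step 4: $\lambda>\lambda_1$.} Here $|s|^3\ge2(t-\nu)^3/t$ and $3(t-\nu)^2\ge3\kappa^2\ge\nu$. By $\rho(|s|)<1/(3|s|)$ and (\ref{par}),
\begin{align*}
\lambda\frac d{d\lambda}U(-s)&=\frac{(t-\nu)^2}4\Big(1+\frac{4\rho(|s|)}{s^2}\Big)\\
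&\le\frac{(t-\nu)^2}4+\frac t{6(t-\nu)}\le\frac{(t-\nu+1)^2}4\le H .
\end{align*}
So the inequality $u>U(-s)$ persists beyond $\lambda_1$. This proves Theorem \ref{poi}. \qed

\section{The minimum value problem}

We now return to the problem of \cite{LXH}, with the expectation replaced by $g=g(z)$ for $G$ and by $2\sqrt\lambda$ for $L$.

\begin{thm}\label{min}
We have
\begin{align}
\inf_{m,n,z}\PP(G\le\lceil g\rceil)&=\inf_{\lambda>0}\PP\big(L\le\lceil2\sqrt\lambda\,\rceil\big)=F(0),\label{m1}\\
\inf_{m,n,z}\PP(G\le g)&=\inf_{\lambda>0}\PP\big(L\le2\sqrt\lambda\big)=e^{-1/4}.\label{m2}
\end{align}
None of these infima is attained.
\end{thm}

\pf By Theorems \ref{geo} and \ref{poi}, the probabilities in (\ref{m1}) exceed $F(0)$. Take $m=n\to\infty$ and $z=z_0$. Then $\PP(G\le\ell)$ tends to the value of $\PP(L\le\ell)$ at $\lambda=\ell^2/4$. This value is less than $F(s(\ell+1))$, which tends to $F(0)$ as $\ell\to\infty$. So (\ref{m1}) holds.

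For (\ref{m2}), let $\ell=\lfloor g\rfloor$ and $u=-\log\PP(G\le\ell)$. If $\ell=0$, then $u<mnz<1/4$.

Let $\ell=1$, and put $\theta=\sqrt{mnq}$. The condition $g<2$ reads $(m+n+2)q<2-2\theta$. Thus $\theta<1$ and $1-q>(1+\theta)/2\ge\sqrt\theta$. Also,
$$V(q)=\sum_k\binom mk\binom nkq^k\ge1+\theta^2+\frac{\theta^2(\theta^2+2\theta-2)}4\ge1+\frac54\theta^3 .$$
With $x=\theta^{3/2}$, we get $u\le x-\log(1+5x^2/4)$. On $[0,1]$ the right side is largest at $x=1-1/\sqrt5$, where it is less than $0.23$.

Let $\ell\ge2$. In the variable $\varphi$ of Section 3.3,
$$g=\tfrac12(m+n)(\cosh\varphi-1)+b\sinh\varphi .$$
We have $dg/d\varphi=a$ at $\varphi_0$, and it follows that $g-\ell\ge a\sinh(\varphi-\varphi_0)$. Hence $H_0\le(g-\ell)^2/4$. Moreover $dz/M=2\,d\varphi/\sinh\varphi\le2\,dg/g$. Therefore
$$\frac{|s|^3}{12}\le\int_0^1\frac{x^2\,dx}{2(2+x)}<0.061,\qquad |s|<0.91 .$$
By Proposition \ref{hm}, $\rho(x)\le0.08+0.15x$ for $x\ge0$. Theorem \ref{geo} and (\ref{Urho}) now give
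$$u<0.037+0.061+0.08\cdot0.91+0.075\cdot0.91^2<0.24 .$$

So $\PP(G\le g)>e^{-1/4}$ always, and $\PP(G\le g)>e^{-0.24}$ when $g\ge1$. Now let $m=n\to\infty$ and $z=\lambda/n^2$. Then $g$ decreases to $2\sqrt\lambda$, and $\PP(G\le g)\to\PP(L\le2\sqrt\lambda)$. The limit is at least $e^{-0.24}$ for $\lambda\ge1/4$, and it equals $e^{-\lambda}$ for $\lambda<1/4$. Letting $\lambda\uparrow1/4$ gives (\ref{m2}). \qed

\end{document}
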